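# One Step Beyond DiSTL: Single-Agent Hardness and a Sharp Skew Threshold for Monitoring Without a Global Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove limits on improving the monitor of Koll and Abbas, which approximates the set of cuts of a partially synchronous signal that can satisfy a formula of DiSTL, a fragment of Signal Temporal Logic (STL). For right-continuous Boolean signals with $n$ edges on a fixed number $N$ of agents, we compute this set exactly in $O(|\varphi|^2n^{N+1})$ arithmetic operations, and show that it can have $\Omega(n^{N+1})$ components. We then show that breaking any one of four restrictions of the DiSTL grammar, at a single place in a formula, makes monitoring NP-hard for *one* agent. Our main result concerns the one-agent response formula $\Box_{[0,T]}(p\to\Diamond_{[1,1]}p)$, where the integer $T$ is part of the input. Suppose a monitor must accept when some retiming of skew $\varepsilon$ satisfies it, and reject when no retiming of skew $c\varepsilon$ does. This task is NP-hard for every fixed $1\le c<2$. For every fixed $c>2$ it is solvable in time polynomial in the input length, $T$ and $1/\varepsilon$.

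**Keywords:** Runtime monitoring · Clock skew · Signal Temporal Logic · Lower bounds · Approximation

## 1 Introduction: How Much of STL Can Be Monitored Under Clock Drift?

The agents of a distributed cyber-physical system stamp their outputs with local clocks. If these clocks are only known to stay within $\varepsilon$ of a reference time, one log stands for many possible executions, called retimings. A monitor has to decide whether any of them satisfies a given formula.

Koll and Abbas [9] ask for all moments at which this can happen, a set they call the *satdomain*. They approximate it for a fragment of STL named DiSTL. In this fragment, temporal operators may not occur under an Always, under a negation, on the left of an Until, or on both sides of a conjunction. Their reason is that a general monitor would apparently have to remember which retimings satisfy which subformulas. That explains why one method fails on full STL. It leaves open whether another could succeed, and whether approximation is needed inside DiSTL.

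We answer both questions. For a fixed number of agents, DiSTL can be monitored exactly in polynomial time. Each of its four restrictions is needed for this unless P = NP, even with one agent. With one agent there are no interleavings, since every retiming shows the same sequence of values. The hardness thus comes from timing alone.

*Related work.* Chase and Garg [6] proved that predicate detection is NP-complete, and Tekken Valapil et al. [15] adapted the proof to partial synchrony. There the number of agents grows with the input. Ang and Mathur [3] give conditional polynomial lower bounds for untimed predictive monitoring. STL under clock skew has been monitored exactly by SMT solving [12], and conservatively by enlarging the set of traces [4].

Closest to our main result is the work of Rino, Foughali and Asarin [14]. They study a Hausdorff-like distance from a Boolean signal to the models of an STL formula. They show NP-hardness in general and give efficient algorithms for a practical fragment. Retimings define a different distance, because they must preserve every edge of the signal. Our reduction exploits this.

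Several of our tools are known. Section 4 searches the lattice of global states [7], much as one searches a free-space diagram [1]. Subset Sum has been encoded by delays in timed automata [10]. Copying information by punctual constraints is classical (see [2]), and stacking unit time intervals appears in [13]. Time-constrained Euler trails, which underlie Lemma 6, are studied in [11].

*Contributions.* For right-continuous Boolean signals with finitely many edges, we:

1. Give an exact DiSTL monitor. For fixed $N$, its exponent $N+1$ in the number of edges is optimal among monitors that list convex pieces. The approximate Until procedure of [9] has exponent $2N+2$ in the number of ridges of its operands.
2. Show that one conjunction of two DiSTL formulas, with constants in binary, is NP-hard for one agent and can have a satdomain with exponentially many components.
3. Prove that the skew needed for one agent to satisfy $\Box_{[0,T]}(p\to\Diamond_{[1,1]}p)$ has approximation threshold 2, when $T$ and $1/\varepsilon$ are polynomially bounded and P ≠ NP.
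4. Deduce that it is coNP-hard to decide whether *all* retimings of one agent satisfy a DiSTL formula.

*Organization.* Sections 2 and 3 fix the model and the problem. Section 4 treats DiSTL, Section 5 conjunction, and Section 6 the response formula. Section 7 concludes.

## 2 Preliminaries

For sets of reals, $A-B=\{a-b\mid a\in A,\ b\in B\}$. All input numbers are rational. Two proofs are deferred to the appendix.

### 2.1 Signal Model

DiSTL sees agent $i$ only through one proposition $p_i$, so we take its output to be Boolean.

**Definition 1 (Signals).** The signal of agent $i$ is a right-continuous function $p_i:\mathbb R_{\ge0}\to\{0,1\}$ of local time. It changes value exactly at its *edges* $0<e_{i,1}<\dots<e_{i,n_i}$. We put $e_{i,0}=0$, $e_{i,n_i+1}=\infty$ and $n=\sum_i n_i\ge1$.

These signals are legal in the model of [9], so our lower bounds apply there. For our algorithms, Definition 1 is an assumption.

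**Definition 2 (Retimings [9]).** A *retiming of skew $\varepsilon>0$* is a tuple $\rho$ of continuous, strictly increasing functions $\rho_i$ with $\rho_i(0)=0$ and $|\rho_i(\omega)-\omega|\le\varepsilon$ for all $\omega\ge0$. Its *trace* has the values $p_i(\rho_i(\omega))$ at reference time $\omega$.

A retiming *places* the edge $e_{i,j}$ at the reference time $\rho_i^{-1}(e_{i,j})$. Conversely, suppose each agent's edges are given positive, strictly increasing times within $\varepsilon$ of their local times. Linear interpolation then gives a retiming that places them there. We usually describe retimings in this way.

### 2.2 STL and the DiSTL Fragment

As in [9], $\varphi\,\mathcal U_{[a,b]}\psi$ holds at $\omega$ if $\psi$ holds at some $\omega'\in[\omega+a,\omega+b]$ and $\varphi$ holds throughout $[\omega,\omega']$. Here $0\le a\le b<\infty$. Further, $\Diamond_I\varphi=\top\,\mathcal U_I\varphi$ and $\Box_I\varphi=\neg\Diamond_I\neg\varphi$. With $\alpha$ ranging over propositional formulas, DiSTL is
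$$\varphi::=\alpha\mid\varphi\lor\varphi\mid\varphi\land\alpha\mid\Diamond_I\varphi\mid\Box_I\alpha\mid\alpha\,\mathcal U_I\varphi .$$

## 3 Problem Formulation

A *concut* is a vector $(t_1,\dots,t_N,\omega)\ge0$ with $|t_i-\omega|\le\varepsilon$ for all $i$. We work in the set $\Delta$ of concuts through which some retiming passes. It consists of $\mathbf 0$ and the concuts with all coordinates positive.

**Definition 3 (Satdomain).** For an STL formula $\varphi$, the set $[\![\varphi]\!]$ consists of all $(\rho(\omega),\omega)$ such that $\rho$ has skew $\varepsilon$ and its trace satisfies $\varphi$ at $\omega$.

For DiSTL this agrees on $\Delta$ with the satdomain of [9], by Theorem 1 there. In practice $\varepsilon$ is itself an estimate, so we measure the precision of a conservative monitor in terms of skew.

**Definition 4 ($c$-monitor).** Let $c\ge1$. Given a signal, a formula and $\varepsilon$, a *$c$-monitor* accepts if some retiming of skew $\varepsilon$ satisfies the formula at time 0. It rejects if no retiming of skew $c\varepsilon$ does.

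> **Main Problem.** What does it cost to compute $[\![\varphi]\!]$ for DiSTL? What can still be decided, exactly or by a $c$-monitor, once a restriction of DiSTL is broken?

## 4 Inside DiSTL: An Exact Monitor and a Matching Example

### 4.1 Characterizing the Satdomain

The *state* of a concut is the integer vector $k$ with $e_{i,k_i}\le t_i<e_{i,k_i+1}$ for all $i$. Put
$$\mathrm{lo}(k)=\max_i e_{i,k_i}-\varepsilon,\qquad \mathrm{hi}(k)=\min_i e_{i,k_i+1}+\varepsilon .$$
Both are nondecreasing in $k$. Let $W(k)$ be the set of times at which some retiming is in state $k$. It equals $[\mathrm{lo}(k),\mathrm{hi}(k))\cap\mathbb R_{>0}$, with 0 added if $k=0$. Let $X_\varphi(k)\subseteq W(k)$ be the set of times at which some retiming is in state $k$ and satisfies $\varphi$.

**Lemma 1.** For every STL formula $\varphi$, a concut $(t,\omega)\in\Delta$ of state $k$ is in $[\![\varphi]\!]$ iff $\omega\in X_\varphi(k)$.

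*Proof.* Only the "if" direction with $\omega>0$ needs an argument. Let a witness for $\omega\in X_\varphi(k)$ place $e_{i,j}$ at $\theta_{i,j}$. Interpolate through $(0,0)$, $(\omega,t_i)$ and the points $(\theta_{i,j},e_{i,j})$ with $j>k_i$. The new retiming passes through $(t,\omega)$ and has the same trace from $\omega$ on. ∎

So it suffices to compute one set of reals per state. Consider $\alpha\,\mathcal U_I\psi$. Call $k$ *admissible* if it satisfies $\alpha$ and $\mathrm{lo}(k)<\mathrm{hi}(k)$. Write $k\rightsquigarrow k'$ if $k'$ is admissible and $k'-k\in\{0,1\}^N$. For admissible $k$, in order of decreasing coordinate sum, define
$$Z(k)=\Big((\mathrm{lo}(k),\mathrm{hi}(k)]\cap\bigcup_{k\rightsquigarrow k'}X_\psi(k')\Big)\ \cup\bigcup_{\substack{k\rightsquigarrow k',\ k'\ne k\\ \mathrm{lo}(k')\le\mathrm{hi}(k)}}Z(k').$$

**Lemma 2.** If $k$ is not admissible, then $X_{\alpha\,\mathcal U_I\psi}(k)=\emptyset$. Otherwise
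$$X_{\alpha\,\mathcal U_I\psi}(k)=W(k)\cap\Big(\big(X_\psi(k)-I\big)\cup\big(Z(k)-(I\setminus\{0\})\big)\Big).$$

The proof is in Appendix A.1.

### 4.2 The Monitor

**Theorem 1.** Fix $N$. The satdomain of a DiSTL formula $\varphi$ can be computed exactly, as a union of $O(|\varphi|n^{N+1})$ convex sets, in $O(|\varphi|^2n^{N+1})$ arithmetic operations. There is a fixed DiSTL formula whose satdomain can have $\Omega(n^{N+1})$ connected components.

*Proof.* The set $X_\alpha(k)$ is $W(k)$ or empty. Disjunction is union, and conjunction with $\alpha$ is intersection. Lemma 2 handles Until and hence Eventually. As in [9], we rewrite $\Box_{[a,b]}\alpha$ as $\Diamond_{[a,a]}(\alpha\,\mathcal U_{[b-a,b-a]}\top)$.

Store each set as a sorted list of maximal intervals. Unions and intersections create no new left endpoints. An Until with $I=[a,b]$ shifts all candidate left endpoints by $-b$ and adds $O(n)$ more, counted over all states. By induction, every list has length $O(|\varphi|n)$. There are $O(n^N)$ states, and each needs $O(2^N)$ merges per operator. By Lemma 1, each interval of $X_\varphi(k)$ gives one convex piece of the satdomain.

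For the example, let $\varepsilon=1$ and $\varphi=(\Box_{[4,6]}p_1)\land p_1\land\dots\land p_N$. Let $Q$ be a union of $q$ intervals $[x,y)$ whose closures are disjoint and lie in $(1,2)$. Let $p_1$ hold on $Q\cup(Q+5)$ and every other $p_i$ on $Q$. Then $n=2q(N+1)$.

A maximal interval $[x,y)$ on which $p_1$ holds can be retimed to cover $[\omega+4,\omega+6]$ iff $\omega+5\in[x,y)$. So the first conjunct forces $\omega\in Q$, and the others then force every $t_i\in Q$. Conversely, the edges in $(1,2)$ can be placed anywhere in $(1,2)$, in order and independently of the later edges. Hence $[\![\varphi]\!]=Q^{N+1}$, which has $q^{N+1}$ components. ∎

## 5 One Conjunction

From here on $N=1$, and we write $p$ for $p_1$. The signal in this section is very simple. Its edges are at least $1/2$ apart, and the skew is any fixed rational $0<\varepsilon\le1/8$.

For $0<\eta\le1/8$ and intervals with lower ends at least $1/2$, define DiSTL formulas by $\langle\,\rangle=\top$ and
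$$\langle[a,b],I_2,\dots,I_k\rangle=\Diamond_{[a-\eta,b]}\Big(\big(\Diamond_{[0,\eta]}(\langle I_2,\dots,I_k\rangle\land p)\big)\land\neg p\Big).$$
Such a formula hops from one rising edge to another.

**Lemma 3.** Consider a trace whose edges are at least $1/4$ apart, and put $\theta_0=\omega$.

(a) If it has rising edges $\theta_1,\dots,\theta_k$ with $\theta_j-\theta_{j-1}\in I_j$, then $\langle I_1,\dots,I_k\rangle$ holds at $\omega$.

(b) If the formula holds at $\omega$, there are rising edges $\theta_1<\dots<\theta_k$ with each $\theta_j-\theta_{j-1}$ within $2\eta$ of $I_j$.

*Proof.* For (a), use the witnesses $\theta_j-\eta$ and $\theta_j$. For (b), take a rising edge between the $j$th witness of $\neg p$ and the $j$th witness of $p$. These two witnesses are at most $\eta$ apart. ∎

**Theorem 2.** Fix a rational $0<\varepsilon\le1/8$. Given a one-agent signal, a concut $C$, and DiSTL formulas $\psi_1,\psi_2$ with constants in binary, deciding whether $C\in[\![\psi_1\land\psi_2]\!]$ is NP-hard. With $O(m)$ edges, $O(m)$ operators and $O(m)$-bit constants, this satdomain can have at least $2^m$ components.

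*Proof.* Let $a_0,\dots,a_{m-1}$ be positive integers. Put $\mu=\varepsilon/\sum_i a_i$, $w_i=\mu a_i$ and $\eta=\mu/(24(m+1))$. For $0\le i<m$, group $i$ consists of rising edges at $10i+1,\dots,10i+4$. Group $m$ has rising edges at $10m+1$, $10m+2$ and $10m+3$. The signal falls $1/2$ after each rise. Writing $a$ for $[a,a]$, let
$$\psi_1=\big\langle 1,\ (1-w_i,\ [1,2],\ 1,\ 7)_{i=0}^{m-1},\ 1+\varepsilon,\ 1-2\varepsilon\big\rangle,$$
$$\psi_2=\big\langle[1,2],\ 2,\ [6,10],\ 2,\ \dots,\ [6,10],\ 2\big\rangle,$$
where $\psi_2$ has $m$ entries equal to 2.

Given $S\subseteq\{0,\dots,m-1\}$, put $x_i=\sum_{j\in S,\,j\ge i}w_j$. For $i<m$, displace the rising edges of group $i$ by $x_i,\ x_i-w_i,\ x_{i+1},\ x_{i+1}$. Displace those of group $m$ by $0,\varepsilon,-\varepsilon$. All displacements lie in $[-\varepsilon,\varepsilon]$. By Lemma 3(a), $\psi_1$ holds at $\omega=x_0$. So does $\psi_2$: it uses the second and fourth rising edges of group $i$ if $i\in S$, and the first and third otherwise.

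Conversely, suppose one retiming satisfies both formulas at $\omega$, and apply Lemma 3(b). Let $x_i$ be the displacement of the first edge of group $i$. The formula $\psi_1$ needs $4m+3$ rising edges, so it visits all of them in order. Its first entry gives $|\omega-x_0|\le2\eta$. Its last entry forces the middle rising edge of group $m$ to have displacement in $[\varepsilon-2\eta,\varepsilon]$. The preceding entry then gives $|x_m|\le4\eta$.

The formula $\psi_2$ starts in group 0, and each entry $[6,10]$ moves it to the next group. Each entry 2 joins either the first and third or the second and fourth rising edges of a group. Let $S$ be the set of groups of the second kind. Combining this hop with two hops of $\psi_1$ shows that $x_i-x_{i+1}$ is within $6\eta$ of $w_i$ if $i\in S$, and within $6\eta$ of 0 otherwise. Therefore
$$\Big|\omega-\mu\sum_{i\in S}a_i\Big|\le6(m+1)\eta=\mu/4 .$$

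By Lemma 1, for an integer $0\le s\le\sum_i a_i$, the concut $(s\mu,s\mu)$ is in the satdomain iff $s$ is a subset sum. This proves NP-hardness. For $a_i=2^i$, the projection of the satdomain on reference time contains $0,\mu,\dots,(2^m-1)\mu$ and misses the midpoints between consecutive ones. ∎

## 6 One Always: Hardness and a Matching Algorithm

For a positive integer $T$, let
$$\mathsf{Resp}_T=\Box_{[0,T]}\big(\neg p\lor\Diamond_{[1,1]}p\big).$$
The argument of the Always is a DiSTL formula. Cut a trace into *rows* of length 1. The formula says that the set on which $p$ holds grows from each row to the next.

### 6.1 Hardness Below Factor 2

We reduce from Planar Monotone 3SAT. Each clause has only positive or only negative literals, and the input includes a crossing-free drawing. The variables $1,\dots,m$ are disjoint segments, in this order, on a horizontal axis. The clauses are horizontal segments, positive above the axis and negative below. They are joined to their variables by vertical segments. De Berg and Khosravi [8] proved this problem NP-complete.

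View a clause $K$ as a set of variables, with $\mathrm{span}(K)=\{\min K,\dots,\max K\}$. List the clauses of each sign by decreasing distance from the axis. No vertical segment crosses $K$, so:

**(P)** If $b\in\mathrm{span}(K)\setminus K$, every clause of the same sign that contains $b$ is listed after $K$.

Fix $1\le c<2$. Choose a rational $0<\delta\le1/20$ such that $\varepsilon=1/2+3\delta$ satisfies $c\varepsilon<1-\delta$. We use rows of length $D=2m+4$ and the delay $[D,D]$, and divide all times by $D$ at the end. *Position* $x\in[-1,D-1)$ of row $r\ge0$ means time $rD+1+x$. Variable $b$ sits at position $2b$.

**Rows.** A row is a sequence of *pulses*, each bounded by two edges. Each edge has an integer *label*, and labels do not decrease along a row. At most four edges of a row have the same label $z$. They are given, in order, local positions from $z,\ z+\delta/3,\ z+2\delta/3,\ z+\delta$. A *pulse at $z$* has both edges labelled $z$. There are three kinds of rows.

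- $\mathsf{Seed}$ has a pulse with labels $z$ and $z+1$ for each $z=1,\dots,2m$.
- $\mathsf{Clause}(K)$ has one pulse at each integer in $[2\min K,2\max K]$, and two pulses at $2b$ for each variable $b\notin\mathrm{span}(K)$.
- $\mathsf{Pin}(Y)$ has one pulse at $2b-1$ and one at $2b+1$ for each variable $b\in Y$, and two pulses at $2b$ for each variable $b\notin Y$.

**The signal.** Each sign has a *stack* of rows. It starts with $\mathsf{Seed}$. For each clause $K$ of that sign, in order, it continues with $\mathsf{Clause}(K)$ and $\mathsf{Pin}(\mathrm{span}(K)\setminus K)$. Its final row is $\mathsf{Pin}(\emptyset)$.

The signal first runs through the positive stack, with $p$ true exactly on the pulses. It has one extra rising edge at the start of the next row. It then runs through the negative stack *in reverse order*, with $p$ false exactly on the pulses. The horizon $T$ is the start of the last row.

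Consider a retiming of skew $c\varepsilon$. An edge labelled $z$ stays in $(z-1,z+1)$, so all pulses stay within the positions $(0,2m+2)$. The extra edge stays outside these positions. At the times outside them, $p$ is first false and then true. Regard each row as the set of positions covered by its retimed pulses. The formula then holds iff:

**(N)** In each stack, every row is contained in the next row of that stack.

**(D)** The final rows of the two stacks are disjoint.

**Lemma 4.** If a retiming of skew $c\varepsilon$ satisfies (N) and (D), the instance is satisfiable.

*Proof.* The seed pulse with labels $z,z+1$ starts before $z+1$ and ends after $z$. So it meets $(z,z+1)$, and by (N) so does every row of its stack.

Let $K$ be a clause with $i=\min K$ and $j=\max K$. There are $2(j-i)+2$ such open unit intervals between $2i-1$ and $2j+1$. In $\mathsf{Clause}(K)$, only the $2(j-i)+1$ pulses at $2i,\dots,2j$ can meet them. One pulse therefore meets two of them and contains an integer $z\in[2i,2j]$.

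By (N), all later rows of the stack contain $z$. A $\mathsf{Pin}$ row can contain $z$ only if it has a pulse at $z$. The final row thus shows that $z=2b$ is even, and the row after $\mathsf{Clause}(K)$ shows that $b\in K$.

Set $b$ true iff the final positive row contains $2b$. Every positive clause has a true variable. By (D), every negative clause has a false one. ∎

**Lemma 5.** If the instance is satisfiable, a retiming of skew $\varepsilon$ satisfies (N) and (D).

*Proof.* Fix a satisfying assignment and a stack. Call $b$ *good* if its value agrees with the sign of the stack. The two *anchors* of $b$ are $2b\pm(1/2-\delta)$ if $b$ is good, and $2b\pm(1/2+\delta)$ otherwise. For $1\le z\le 2m$, the interval $(z,z+1)$ contains exactly one anchor.

A good variable is *bridged* from the first row $\mathsf{Clause}(K)$ with $b\in K$ onwards in the stack. The *pieces* of a row are the closed intervals between the two anchors of each bridged variable, and the single anchors of all other variables. Each piece lies in a piece of the next row.

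Assign pulses to anchors as follows. In $\mathsf{Seed}$ and $\mathsf{Pin}$ rows, match the $2m$ pulses with the $2m$ anchors in order. In $\mathsf{Clause}(K)$, choose a good $b^*\in K$ and give both of its anchors to the pulse at $2b^*$. Match the other pulses with the other anchors in order. In every case, the labels of a pulse are within $1/2+\delta$ of its anchors.

Suppose a bridged variable $b$ receives two pulses. Then one of them is a pulse at $2b$. This is clear in clause rows. In a row $\mathsf{Pin}(Y)$ it holds because, by (P), no variable of $Y$ is bridged yet. Let this pulse cover the whole piece, and call the other one *spare*. Every piece now has one pulse covering it.

Choose a small $\xi>0$. In row $r=0,1,\dots$ of the stack, place the pulse covering a piece $[x,y]$ on
$$[\,x-(2r+1)\xi,\ y+(2r+1)\xi\,).$$
Place a spare pulse outside the piece, on the side of its own anchor, at distances strictly between $(2r+1)\xi$ and $(2r+3)\xi$. Take $\xi$ so small that all these margins are below $\delta/4$.

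The edges remain in order, and each moves by at most $(1/2+\delta)+\delta/4+\delta\le\varepsilon$. The growing margins give (N). Each variable is good for exactly one stack, so pieces of different stacks are at least $2\delta$ apart. This gives (D). ∎

### 6.2 An Algorithm Above Factor 2

The reduction uses a counting constraint that spans many edges. We show that with more than twice the skew, constraints of bounded span suffice.

Let $\nu(t)$ be the number of edges with local time at most $t$, and let $v(j)$ be the value of $p$ after $j$ edges. Consider the grid of multiples of $\lambda$ in $[0,T+1]$, where $1/\lambda$ is an integer. A *schedule* on a run of consecutive grid points is a nondecreasing integer function $u$ with
$$\nu(g-\varepsilon)\le u(g)\le\nu(g+\varepsilon),$$
and with $u(0)=0$ if the run contains 0. It assigns the edges numbered $u(g)+1,\dots,u(g+\lambda)$ to the *cell* $[g,g+\lambda]$. The local time $e$ of such an edge satisfies
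$$g-\varepsilon<e\le g+\lambda+\varepsilon.\tag{1}$$

A *sketch* consists of one bit per grid point and two bits per cell. The sketch of $u$ records $v(u(g))$ at $g$. At $[g,g+\lambda]$ it records the minimum and maximum of $v(j)$ over $u(g)\le j\le u(g+\lambda)$. A cell is *active* if these differ, that is, if it is assigned an edge. A sketch on $[0,T+1]$ is *monotone* if no bit decreases when its point or cell is shifted by $+1$.

**Lemma 6.** (a) If a retiming of skew $\varepsilon$ satisfies $\mathsf{Resp}_T$, some schedule on $[0,T+1]$ has a monotone sketch.

(b) If such a schedule exists, $\mathsf{Resp}_T$ can be satisfied with any skew greater than $\varepsilon+\lambda/2$.

*Proof.* (a) Take $u(g)=\nu(\rho(g))$. Its sketch records the values of the trace at the grid points and its extrema on the cells.

(b) Fix a grid point $g\in[0,1)$ and consider the cells $[g+r,g+r+\lambda]$ for $r=0,\dots,T$. Let $d_r$ be the number of edges assigned to cell $r$. The left values, right values, minima and maxima of these cells form four nondecreasing bit sequences. Let $h,h',h^+,h^-$ be their respective numbers of zeros. Then $h^-\le h,h'\le h^+$, and
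$$d_r>0\iff h^-\le r<h^+,\qquad d_r\text{ is odd}\iff\min(h,h')\le r<\max(h,h').$$

Form a multigraph on $\{0,\dots,T+1\}$ with $d_r$ links between $r$ and $r+1$. Its links connect exactly the vertices $h^-,\dots,h^+$. Its odd vertices are $h$ and $h'$ if these differ, and there are none otherwise. So it has an Euler trail from $h$ to $h'$.

Let vertex $x$ stand for the sequence of $x$ zeros followed by $T+1-x$ ones. Crossing a link between $r$ and $r+1$ flips entry $r$. Follow the trail at increasing offsets arbitrarily close to $g+\lambda/2$. At each such crossing, place the next edge of cell $r$ at that offset plus $r$. At every offset, the values of $p$ in these cells are then nondecreasing in $r$.

Do this for every $g$. By (1), no edge moves by more than $\varepsilon+\lambda/2$ plus an arbitrarily small amount. An unassigned edge has $e>T+1-\varepsilon$, and we place it at $e+\varepsilon$. ∎

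We now use a coarse grid of mesh $\ell$ and a fine grid of mesh $\kappa=\ell/q$, for an integer $q\ge2$. A fine sketch determines a coarse one by taking minima and maxima, and this preserves monotonicity. Call a fine sketch *locally realizable* if, on every run of at most $2(q+1)$ coarse cells, it is the sketch of some fine schedule.

**Lemma 7.** Suppose $\ell\ge2\varepsilon+\kappa$. If a fine sketch is locally realizable, its coarse sketch is the sketch of a coarse schedule on all of $[0,T+1]$.

*Proof.* Let $u,u'$ be fine schedules with the same sketch on $q+1$ consecutive coarse cells, with endpoints $g_0<\dots<g_{q+1}$. Write $u_j=u(g_j)$ and $u'_j=u'(g_j)$. Since $\ell\ge2\varepsilon$,
$$u_j\le\nu(g_j+\varepsilon)\le\nu(g_{j+1}-\varepsilon)\le u'_{j+1},$$
and likewise $u'_j\le u_{j+1}$. So using $u$ up to $g_j$ and $u'$ from $g_{j+1}$ on gives a coarse schedule. We claim that for some $j$ this switch preserves the coarse sketch.

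If $[g_j,g_{j+1}]$ is inactive, then $u_j\le u'_{j+1}=u'_j\le u_{j+1}=u_j$, and the switch works. It also works if the cell is active and $u_j<u'_{j+1}$. In the remaining case, all $q+1$ cells are active and $u_j=u'_{j+1}$ for $j=0,\dots,q$.

In that case let $[f_j,f_j+\kappa]$ be the first active fine cell in $[g_j,g_{j+1}]$. It is the same for both schedules. For $j<q$, edge number $u_j+1=u'_{j+1}+1$ is assigned by $u$ to the cell at $f_j$, and by $u'$ to the cell at $f_{j+1}$. By (1),
$$f_{j+1}-f_j<2\varepsilon+\kappa\le\ell .$$
Hence the $q+1$ offsets $f_j-g_j$ strictly decrease. But they lie in the $q$-element set $\{0,\kappa,\dots,(q-1)\kappa\}$. This contradiction proves the claim.

Split the coarse cells into consecutive blocks $B_1,B_2,\dots$ of $q+1$ cells, the last possibly shorter. With at most two blocks there is nothing to prove. Otherwise take a fine schedule realizing the sketch on each $B_t\cup B_{t+1}$. Consecutive schedules overlap in a full block, and the claim lets us switch from one to the next inside it. ∎

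### 6.3 Putting It All Together

**Theorem 3.** Consider $c$-monitoring of $\mathsf{Resp}_T$ on one agent, with the signal, $T$ and $\varepsilon$ as input.

(a) For every fixed $1\le c<2$ this is NP-hard. This holds even if $T$ and $1/\varepsilon$ are polynomially bounded and every interval of length $2\varepsilon$ contains at most eight edges.

(b) For every fixed $c>2$ there is a $c$-monitor running in time polynomial in the input length, $T$ and $1/\varepsilon$.

*Proof.* (a) Apply Lemmas 4 and 5. Before scaling, an interval of length $2\varepsilon\le1.3$ contains edges of at most two labels of one row, or only the extra edge. After dividing by $D$, both $T$ and $1/\varepsilon$ are at most linear in the size of the instance.

(b) Fix $q\ge2$ with $2q/(q-1)<c$, and let $M=\lfloor(q-1)/(2q\varepsilon)\rfloor$. Two facts are used. First, a monotone sketch is specified by three thresholds in $\{0,\dots,T+2\}$ for each grid point modulo 1. Second, we can test in polynomial time whether a given sketch on a run belongs to a schedule: scan the run, keeping the possible values of $u(g)$.

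If $M<q$, then $\varepsilon>(q-1)/(2q^2)\ge1/(4q)$. Use the mesh $\lambda=1/(2q)$ and test all monotone sketches, of which there are at most $(T+3)^{6q}$. Since $\varepsilon+\lambda/2<2\varepsilon$, Lemma 6 shows that this is a $c$-monitor.

If $M\ge q$, put $\ell=1/M$ and $\kappa=\ell/q$. Then
$$\frac{2q\varepsilon}{q-1}\le\ell\le\frac{2(q+1)\varepsilon}{q-1},$$
so $\ell\ge2\varepsilon+\kappa$ and $\varepsilon+\ell/2<c\varepsilon$. Accept iff some monotone fine sketch is locally realizable. If skew $\varepsilon$ suffices, we accept by Lemma 6(a). If we accept, skew $c\varepsilon$ suffices by Lemmas 7 and 6(b).

To decide acceptance, arrange the $qM$ fine grid points modulo 1 on a cycle. Each local condition involves the thresholds of at most $H=2q(q+1)+1$ consecutive points. Enumerate the thresholds of the first $H$ points, or of all points if there are fewer. Sweep around the cycle by dynamic programming, remembering the thresholds of the last $H$ points. At the end, check the conditions that wrap around. The time is $(T+3)^{O(q^2)}$ times a polynomial in the input length and $M$, and $M\le1/(2\varepsilon)$. ∎

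**Corollary 1.** For one agent, deciding membership in the satdomain is NP-hard for each of the forms
$$\psi_1\land\psi_2,\qquad\Box_I\psi_1,\qquad\psi_1\,\mathcal U_I\top,\qquad\neg\psi_1,$$
with $\psi_1,\psi_2$ in DiSTL. Deciding whether all retimings of one agent satisfy a DiSTL formula at time 0 is coNP-hard.

*Proof.* The first form is Theorem 2. The rest follows from Theorem 3(a) with $c=1$, because
$$\mathsf{Resp}_T\equiv(\neg p\lor\Diamond_{[1,1]}p)\,\mathcal U_{[T,T]}\top\equiv\neg\Diamond_{[0,T]}\big((\Diamond_{[1,1]}\neg p)\land p\big).\qquad∎$$

Exact monitoring stays hard if the response window has a small positive width. Appendix A.2 proves the following.

**Proposition 1.** For one agent, deciding whether $\mathbf 0\in[\![\Box_{[0,T]}(p\to\Diamond_{[1,1+\eta]}p)]\!]$ is NP-hard when $T$, $\varepsilon$ and $\eta>0$ are part of the input, even if $T$, $1/\varepsilon$ and $1/\eta$ are polynomially bounded.

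## 7 Conclusion

For a fixed number of agents with Boolean signals, DiSTL satdomains can be listed exactly, with optimal exponent $N+1$ in the number of edges. Unless P = NP, none of the four restrictions of the grammar can be dropped while keeping polynomial time. For the one-agent response formula, an efficient monitor exists if it may overestimate the skew by a factor above 2, and the problem is NP-hard for any factor below 2.

We have not settled the case $c=2$, nor extended Theorem 3(b) to other formulas. The lower bound of Theorem 1 concerns explicit output, so testing a single concut may be cheaper.

## A Proofs

### A.1 Lemma 2

The claim for inadmissible $k$ is immediate, so let $k$ be admissible.

Suppose a retiming is in state $k$ at $\omega$ and satisfies the Until there, with witness time $\omega'$. If $\omega'=\omega$, then $\omega\in X_\psi(k)-I$. Otherwise let $k=k^0,\dots,k^s$ be its successive states on $[\omega,\omega')$, and let $k'$ be its state at $\omega'$. All are admissible, and $k^0\rightsquigarrow\dots\rightsquigarrow k^s\rightsquigarrow k'$. The change to $k^j$ occurs at a time in $[\mathrm{lo}(k^j),\mathrm{hi}(k^{j-1})]$, so this interval is nonempty. The state just before $\omega'$ is $k^s$, so $\mathrm{lo}(k^s)<\omega'\le\mathrm{hi}(k^s)$. Hence $\omega'\in Z(k)$.

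Conversely, let $\omega\in W(k)$ and $\omega'-\omega\in I$. If $\omega'=\omega\in X_\psi(k)$, the Until holds. If $\omega'>\omega$ and $\omega'\in X_\psi(k)$, then $\omega'\in Z(k)$. It remains to treat $\omega'>\omega$ with $\omega'\in Z(k)$.

Unfolding $Z$ gives states $k=k^0\rightsquigarrow\dots\rightsquigarrow k^s\rightsquigarrow k'$ with $\omega'\in X_\psi(k')$ and $\mathrm{lo}(k^s)<\omega'\le\mathrm{hi}(k^s)$. The intervals $J_j=[\mathrm{lo}(k^j),\mathrm{hi}(k^{j-1})]$ for $1\le j\le s$ are nonempty. Put $J_0=\{\omega\}$ and $J_{s+1}=\{\omega'\}$.

We have $\min J_a<\max J_b$ whenever $a<b$. This follows from the monotonicity of lo and hi, together with
$$\omega<\mathrm{hi}(k^0),\qquad\mathrm{lo}(k^j)<\mathrm{hi}(k^j),\qquad\mathrm{lo}(k^s)<\omega',\qquad\omega<\omega'.$$
So for small $\xi>0$, the times $\tau_b=\max_{a\le b}(\min J_a+(b-a)\xi)$ strictly increase and satisfy $\tau_b\in J_b$.

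Place the edges counted by $k$ as in a witness for $\omega\in W(k)$. Place those first counted by $k^j$ at $\tau_j$, and those first counted by $k'$ at $\omega'$. Place the rest as in a witness for $\omega'\in X_\psi(k')$. An edge $e$ first counted by $k^j$ satisfies
$$e-\varepsilon\le\mathrm{lo}(k^j)\le\tau_j\le\mathrm{hi}(k^{j-1})\le e+\varepsilon .$$
The same holds at $\omega'$, because $\mathrm{lo}(k')\le\omega'\le\mathrm{hi}(k^s)$. We obtain a retiming that is in state $k$ at $\omega$, satisfies $\alpha$ on $[\omega,\omega']$, and satisfies $\psi$ at $\omega'$. ∎

### A.2 Proposition 1

Use the unscaled construction of Section 6.1 with $\delta=1/20$, and put $\gamma=\delta/4$ and $y_z=z+1/2$ for $1\le z\le2m$. Replace the seed of the negative stack by two rows.

- The first has, for each odd $z$, a long pulse with edges at $y_z\pm(\varepsilon+\gamma)$.
- The second has such a long pulse for each even $z$, and a pulse with edges at $y_z\pm\gamma$ for each odd $z$.

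The pulses in each row are disjoint, since $\varepsilon+2\gamma<1$. Under skew $\varepsilon$ they stay within the positions $(0,2m+2)$. Let $R$ be the number of rows, and use the response window $[D,D+\gamma/(2R)]$.

Suppose the instance is satisfiable. Repeat the proof of Lemma 5, replacing the anchor of the negative stack in $(z,z+1)$ by the interval $[y_z-\gamma,y_z+\gamma]$. A bridged piece is the convex hull of its two anchors, and the first new row uses only the anchors with $z$ odd. Every edge still moves by at most $\varepsilon$. Pieces of different stacks are at least $3\gamma$ apart, and margins are below $\gamma$. So the punctual formula holds, and hence so does the weaker one.

Conversely, suppose a retiming of skew $\varepsilon$ satisfies the weaker formula. Labelled edges stay within $\varepsilon+\delta=0.7$ of their labels. Applying the formula repeatedly gives:

**(F)** If $p$ holds at position $x\in(0,2m+2)$ of a row, it holds somewhere in $[x,x+\gamma/2]$ in every row that is later in time.

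Let $K$ be a positive clause. The positive seed meets each $(z,z+0.7]$, so by (F) the row $\mathsf{Clause}(K)$ meets each $(z,z+1)$. The count in Lemma 4 shows that this row contains an integer $z\in[2\min K,2\max K]$. By (F), each later positive $\mathsf{Pin}$ row has a pulse within $\gamma/2<0.3$ of $z$. This must be a pulse at $z$. As in Lemma 4, $z=2b$ with $b\in K$. Say that $K$ *selects* $b$.

Let $K$ be a negative clause. For each $z$, a long pulse makes $p$ false on $[y_z-\gamma,y_z+\gamma)$ in one of the last two rows of the signal. By (F), $p$ is false at every $y_z$ in $\mathsf{Clause}(K)$. By the same count, one pulse of this row contains $[z-1/2,z+1/2]$ for an integer $z\in[2\min K,2\max K]$. By (F) again, $p$ is false at $z$ in every row that is earlier in time. These include the $\mathsf{Pin}$ rows that follow in the negative stack, so $z=2b$ with $b\in K$. They also include all positive clause rows, so no positive clause selects $b$.

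Setting exactly the selected variables true therefore satisfies every clause. Dividing all times by $D$ completes the reduction. ∎
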